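# Learning the Random Shopper Model Without a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity of the Random Shopper Model is usually bounded by approximation: one shows that stationary distributions are stable under perturbation, rounds every hypothesis to a grid, and applies a concentration bound at each grid point. We give a short proof that approximates nothing. Once we know how many times the shopper has used each feature since her last restart, her position no longer depends on the weights. All hypotheses are therefore mixtures of the same fixed functions, and uniform convergence reduces to summing a geometric series. The proof is self-contained, and it improves the $O(\frac{k}{\epsilon^2}\log\frac{k}{\lambda\epsilon\delta})$ bound of Ieong, Mishra and Sheffet to $\frac{8}{\epsilon^2}\big((k-1)\ln\frac1\lambda+\ln\frac2\delta\big)$.

## 1. Introduction

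In commerce search, the order in which users prefer two products may depend on what else is on the page. Ieong, Mishra and Sheffet (2012) explain such flips with the *Random Shopper Model* (RSM). Each of $k$ features is a Markov chain on the products, and a shopper mixes these chains according to unknown weights, restarting with probability $\lambda$ at every step. Their main theorem says that, on a moderate sample, the sample error of every weighting is close to its true error. To prove it, they bound how far the stationary distribution moves when the weights move, and then discretize the weights.

In this paper, we show that one never needs to compare nearby weightings. Consider a shopper who gives weight $0.6$ to price and $0.4$ to capacity. Suppose that since her last restart she has used price twice and capacity once. The three possible orders are equally likely, and they would be equally likely under any other positive weights. Thus the weights determine how likely the counts $(2,1)$ are, but have no further effect on where she stands.

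**Contributions** We turn this observation into a proof of Theorem 3.1 of Ieong et al. (2012), with no perturbation bound, matrix inverse, matrix norm or grid. We do not quote any concentration theorem: the tools are Jensen's inequality, Markov's inequality and $\cosh z\le e^{z^2/2}$. The resulting bound has explicit constants, and both $k$ and $\epsilon$ disappear from the logarithm. Section 2 recalls the model, Section 3 gives the proof, and Section 4 credits the ideas that it builds on.

## 2. The Random Shopper Model

A query $q$, taken together with its context, comes with a finite set of products and $k$ row-stochastic matrices $T(1),\dots,T(k)$ on that set, called *topologies*. Both the products and the topologies may vary with $q$. A *hypothesis* is a probability vector $w\in\mathbb R^k$. For a fixed restart probability $\lambda\in(0,1]$, it defines the chain

$$P(w)=\lambda\mathbf 1 r+(1-\lambda)\sum_{i=1}^k w(i)T(i),$$

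where $r$ is the uniform distribution on the products.[1] We write distributions as row vectors, and denote the stationary distribution of $P(w)$ by $p^w[q]$.

**The Learning Problem** An example is a pair $x=(q,u)$, where $u$ is one of the products of $q$. Its label $p^*_u[q]$ is the stationary probability of $u$ under the target weights $w^*$. Define the signed error

$$g_w(x)=p^w_u[q]-p^*_u[q].$$

For a distribution $D$ over examples and a sample $S=(x_1,\dots,x_m)$, the true error and the sample error are

$$\mathrm{err}_D(w)=\mathbf E_{x\sim D}\,|g_w(x)|,\qquad \mathrm{err}_S(w)=\frac1m\sum_{j=1}^m|g_w(x_j)|.$$

[1] One may instead let the feature weights sum to $1-\lambda$, count the restart as a topology of weight at least $\lambda$, or build the restart into every topology. Each convention takes the form above after the restart is separated out and the remainder is rescaled.

## 3. Sample Complexity

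We now show that the two errors are close for all hypotheses at once.

**Theorem 3.1.** *Let $\epsilon,\delta\in(0,1)$, and let $S$ consist of $m$ iid examples from an arbitrary distribution $D$. Then*

$$\Pr\big[\exists w:\ |\mathrm{err}_S(w)-\mathrm{err}_D(w)|\ge\epsilon\big]\ \le\ 2\lambda^{1-k}e^{-m\epsilon^2/8}.$$

*In particular, this probability is at most $\delta$ whenever $m\ge\frac{8}{\epsilon^2}\big((k-1)\ln\frac1\lambda+\ln\frac2\delta\big)$.*

For $k\ge2$ the threshold is at most $\frac{8k}{\epsilon^2}\ln\frac{k}{\lambda\epsilon\delta}$, and for $k=1$ both errors are zero. So Theorem 3.1 contains the theorem of Ieong et al.

The proof uses one fact about the model and one about absolute values. Below, $a$ ranges over $\{0,1,2,\dots\}^k$, and $|a|=\sum_i a(i)$.

**Lemma 3.2** (Main Lemma). *There are functions $f_a$ from examples to $[-1,1]$, not depending on $w$, such that every hypothesis $w$ has a probability distribution $\mu_w$ with*

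$$g_w=\sum_a\mu_w(a)f_a\qquad\text{and}\qquad\mu_w(a)\le\lambda(1-\lambda)^{|a|}.$$

**Claim 3.3.** *Let $x\sim D$, and let $\sigma$ be an independent uniform sign. For any real $\theta$ and any continuous function $w\mapsto c_w\ge0$,*[2]

$$\mathbf E\sup_w\ c_w\,e^{\theta(|g_w(x)|-\mathrm{err}_D(w))}\ \le\ \mathbf E\sup_w\ c_w\,e^{2\theta\sigma g_w(x)}.$$

We first deduce the theorem.

*Proof of Theorem 3.1.* Let $\sigma_1,\dots,\sigma_m$ be iid uniform signs, independent of $S$. The quantity $e^{\theta m(\mathrm{err}_S(w)-\mathrm{err}_D(w))}$ is a product of $m$ factors, one for each example. Apply Claim 3.3 to each factor in turn, conditioning on the other examples and signs and letting $c_w$ be the product of the other factors. This gives the first line of

$$\begin{aligned}
\mathbf E\sup_w e^{\theta m(\mathrm{err}_S(w)-\mathrm{err}_D(w))}
&\le\mathbf E\sup_w e^{2\theta\sum_j\sigma_jg_w(x_j)}\\
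&\le\sum_a\lambda(1-\lambda)^{|a|}\ \mathbf E\,e^{2\theta\sum_j\sigma_jf_a(x_j)}\\
&\le\lambda^{1-k}e^{2\theta^2m}.
\end{aligned}\tag{1}$$

The second line is Jensen's inequality for the mixture in Lemma 3.2, followed by the bound on $\mu_w(a)$. The third holds because, given $S$, each sign contributes a factor $\cosh(2\theta f_a(x_j))\le e^{2\theta^2}$, and because

$$\sum_a(1-\lambda)^{|a|}=\Big(\sum_{t\ge0}(1-\lambda)^t\Big)^k=\lambda^{-k}.$$

If some $w$ has $|\mathrm{err}_S(w)-\mathrm{err}_D(w)|\ge\epsilon$, then for one of $\theta=\pm\epsilon/4$ the supremum on the left of Eq. (1) is at least $e^{m\epsilon^2/4}$. By Markov's inequality, each of these two events has probability at most $\lambda^{1-k}e^{-m\epsilon^2/8}$. □

It remains to prove the lemma and the claim.

*Proof of Lemma 3.2.* Fix $x=(q,u)$, and let $A=\sum_iw(i)T(i)$. A stationary distribution $p$ satisfies $p=\lambda r+(1-\lambda)pA$. Substitute this equation into itself repeatedly. The remainder $(1-\lambda)^tpA^t$ tends to zero, so

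$$p^w[q]=\sum_{t\ge0}\lambda(1-\lambda)^t\,rA^t.\tag{2}$$

Expanding $A^t$ shows that $p^w[q]$ is the expectation of the distribution $rT(i_1)\cdots T(i_t)$, where $t$ is drawn with probability $\lambda(1-\lambda)^t$ and $i_1,\dots,i_t$ are drawn iid from $w$.

Let $a(i)$ count the occurrences of $i$ in this sequence, and let $\mu_w$ be the law of $a$. Observing $a$ forces $t=|a|$, so $\mu_w(a)\le\lambda(1-\lambda)^{|a|}$. All sequences with counts $a$ have the same probability. Hence $g_w=\sum_a\mu_w(a)f_a$, where $f_a(x)$ is the unweighted average, over those sequences, of

$$\big(rT(i_1)\cdots T(i_t)\big)_u-p^*_u[q]\ \in\ [-1,1].$$

This average does not involve $w$. □

*Proof of Claim 3.3.* Let $F_\pm(x)=\sup_wc_we^{\pm2\theta|g_w(x)|}$. Using $e^{y-z}\le\frac12(e^{2y}+e^{-2z})$ and then Jensen's inequality, we have for every $w$

$$c_we^{\theta(|g_w(x)|-\mathrm{err}_D(w))}\le\tfrac12c_we^{2\theta|g_w(x)|}+\tfrac12c_we^{-2\theta\,\mathbf E|g_w|}\le\tfrac12F_+(x)+\tfrac12\mathbf EF_-.$$

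So the left side of the claim is at most $\frac12\mathbf E[F_++F_-]$. This bound and the right side of the claim are both even in $\theta$, so assume $\theta\ge0$. Of the two numbers $\sup_wc_we^{\pm2\theta g_w(x)}$, the larger equals $F_+(x)$ and the smaller is at least $F_-(x)$. Their expected average is the right side of the claim. □

[2] By Eq. (2), $g_w(x)$ is continuous in $w$, and by bounded convergence so is $\mathrm{err}_D(w)$. All suprema may therefore be taken over rational $w$, and are measurable.

The proof of Theorem 3.1 is now complete. As a by-product, changing one step shows that for constant $\lambda$, the setting of Ieong et al., $O(\epsilon^{-2}\log(k/\delta))$ examples already suffice.

**Corollary 3.4.** *The probability in Theorem 3.1 is also at most $2k^{(1-\lambda)/\lambda}e^{-m\epsilon^2/8}$.*

*Proof.* Under every $\mu_w$, the mean of $|a|$ is $\tau=(1-\lambda)/\lambda$. Write $Y_a=2\theta\sum_j\sigma_jf_a(x_j)$. In the second line of Eq. (1), apply Jensen's inequality to $Y_a-|a|\ln k$ in place of $Y_a$:

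$$e^{\sum_a\mu_w(a)Y_a}\le k^\tau\sum_a\lambda(1-\lambda)^{|a|}k^{-|a|}e^{Y_a}.$$

At most $k^t$ vectors have $|a|=t$, so $\sum_a\lambda(1-\lambda)^{|a|}k^{-|a|}\le1$. The rest of the proof is unchanged, with $k^\tau$ in place of $\lambda^{1-k}$. □

**Discussion** We used nothing about the labels except that they lie in $[0,1]$. Both bounds therefore hold when each example carries a noisy label, such as an observed click-through rate, that no hypothesis fits exactly. The argument is purely statistical. Ieong et al. also use their perturbation lemma to justify a brute-force search for good weights, and we do not replace that use.

## 4. Related Work

**Earlier Proofs:** The model and the original theorem are due to Ieong et al. (2012). They generalize a perturbation identity of Schweitzer (1968) and Haviv and Van der Heyden (1984), and derive a Lipschitz bound from it with operator norms. We know of no later published proof. The simplest route we know through existing results obtains the Lipschitz bound from a standard contraction or coupling argument, as in Ng et al. (2001). That shortens one step and keeps the others: one still builds a grid, counts it, tunes its mesh, quotes Hoeffding's inequality, takes a union bound, and transfers both errors back from the grid.

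Our proof has neither the stability step nor the discretization. Its one additional ingredient, Claim 3.3, takes the place of Hoeffding's inequality. Indeed, apart from Lemma 3.2, the argument is essentially the symmetrization proof of that inequality, carried out once with the supremum inside.

**Random Walks with Restart:** Eq. (2), and its reading as the endpoint of a walk of geometric length, are standard for PageRank (Jeh & Widom, 2003; Fogaras et al., 2005). Lao and Cohen (2010) use walks along fixed sequences of edge types as features for retrieval. Our functions $f_a$ are averages of such features, shifted by the label, and appear only in the analysis.

**Rademacher Averages:** Claim 3.3 is a one-example form of the classical symmetrization and contraction inequalities (Ledoux & Talagrand, 1991). For the absolute value, contraction reduces to comparing a larger and a smaller number. It is well known that taking mixtures does not increase a Rademacher average (Bartlett & Mendelson, 2002). Bounding a supremum by a sum inside an exponential moment is the idea of Massart's (2000) finite class lemma, and Golowich et al. (2018) also apply contraction inside the exponential. Our contribution is to see that RSM has the mixture structure of Lemma 3.2, for which these ideas need only a few lines.

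**Universal Coding:** Grouping iid sequences by their counts is the method of types (Csiszár, 1998). The factor $\lambda^{1-k}$ bounds $\sum_a\sup_w\mu_w(a)$, which is the Shtarkov (1987) sum of the mixing distributions. Grünwald and Mehta (2019) bound Shtarkov sums in terms of Rademacher complexity. Their sums range over data sets, whereas ours ranges over the shopper's hidden counts.

## 5. Future Work

Together, our bounds give a sample size of order $\epsilon^{-2}\big(\min\{k\log\frac1\lambda,\frac1\lambda\log k\}+\log\frac2\delta\big)$. We have not proved a matching lower bound, and it would be interesting to determine the right joint dependence on $k$ and $\lambda$.

A second question is computational. For constant $\lambda$, Corollary 3.4 shows that additional features cost very few examples, but the sample error need not be convex in $w$. It is convex in the mixing distribution $\mu$, which suggests learning $\mu$ directly.
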